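# Exact Delay Margins for Learning in Games with Pooled Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the GOLD algorithm of Héliou, Mertikopoulos and Zhou, players store late rewards in a priority queue and consume one per round. We ask how much delay this queue can absorb, and whether it does better than using feedback on arrival. In $\mu$-strongly monotone, $L$-Lipschitz games with convex constraints and player-specific delays of at most $D$, pooled gradient play with step $\gamma$ is guaranteed to converge exactly when $\gamma L<2\sin\big(\arcsin(\mu/L)/(2D+1)\big)$. This is the threshold of a linear game with constant delay, so the queue makes reordering harmless. Without the queue, the threshold is strictly smaller for every $D\ge2$ and every $\mu/L$. For GOLD itself, with step-size $\gamma_t\propto t^{-c}$, sampling radius $\propto t^{-b}$ and delays $d_t=o(t^\alpha)$, almost sure convergence in all diagonally strictly concave games holds if and only if $c>2b$ and $c\ge\alpha$. For $c<1$, the critical value of $\limsup\gamma_td_t$ in strongly monotone games is $\arcsin(\mu/L)/L$.

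## 1. Introduction

Bidders in an advertising market learn about their conversions on different schedules. One may hear nothing for a day and then receive a thousand reports in no particular order, while a rival receives a steady stream. Such feedback is both old and irregular. It is well understood that old feedback destabilizes a gradient method. It is less clear whether irregularity does further damage, and whether the learner can prevent it.

**Context.** Héliou, Mertikopoulos and Zhou [1] proposed to ration the feedback. In their policy of gradient-free online learning with delayed feedback (GOLD), each player keeps a pool of received rewards and uses only the oldest one at each round. For step-size $\gamma/t^c$, sampling radius $\delta/t^b$ and delays $o(t^\alpha)$, they obtain almost sure convergence to Nash equilibrium when
$$2c-b>1+\alpha,\qquad b+c>1,\qquad 2c-2b>1. \tag{1}$$
Their bound on the error due to stale feedback uses only the age of the dequeued reward. However, the pool has more structure: it uses every reward exactly once, and never two in the same round. This suggests two questions. *Exactly how much delay can a pool absorb? And is this more than a player could absorb without one?*

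**Our contributions.** We first determine the exact step-size threshold for pooled gradient play in strongly monotone games (Theorem 1). The worst case turns out to be an unconstrained linear game in which everybody has the same constant delay. Nonlinearity, constraints and adversarial player-specific reordering do not lower the threshold, even in combination. This is due to the pool: if feedback is used on arrival, reordering strictly lowers the threshold (Theorem 2).

We then turn to payoff-based feedback with unbounded, player-specific delays. We replace (1) by a necessary and sufficient condition, and we find the exact constant at the critical growth rate of the delays (Theorems 3 and 4). As a by-product, one tuning of GOLD converges under i.i.d. delays of any distribution, even with infinite mean.

The main tool is a sharp inequality stating that a pool turns a signal through at most $D$ times the angle of a one-step shift.

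**Related work.** The closest follow-up to [1] is by Huang and Hu [2], who combine the pool with a different gradient estimator. They allow delays that are either bounded or common to all players, and leave unbounded player-specific delays open. (The bias estimate in [1] is also written out for common delays only.) Theorem 3 covers this case for GOLD.

Using feedback on arrival, or *batching*, is studied in [3, 4]. Bistritz et al. [5] allow batching with delays of order $t\log t$, but their guarantees concern weighted averages of play. Ao, Cen and Chi [6] treat permuted bounded delays in zero-sum polymatrix games, also for averages. Recent work obtains order-optimal guarantees with delayed gradients in zero-sum games [7] and variational inequalities [8], and sufficient step-size conditions for delayed minimization are given in [9, 10]. To our knowledge, no exact threshold was known for nonlinear games with out-of-order feedback.

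For linear recurrences with constant delay, our threshold is classical [11, 12]. Thus the new part of Theorem 1 is part (a), and part (b) is included for completeness. General time-varying delays are known to be worse than constant ones: in continuous time, the scalar stability constant drops from $\pi/2$ to the Myshkis–Yorke constant $3/2$ [13].

Our proofs borrow several ideas. Angles between signals are used in the theory of scaled relative graphs and singular angles [14, 15, 16]. The inequality behind Lemma 1 is of discrete Wirtinger type [17]. Counting the samples in transit at each step is familiar from juggling sequences [18] and asynchronous optimization [19]. We also use Datko's passage from square-summability to exponential decay [20], Tanaka's estimate for reflected paths [21], and the finite-window approach to stochastic approximation [22].

## 2. The model

### 2.1. Games and equilibrium

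Each player $i=1,\dots,N$ has a nonempty closed convex action set $\mathcal X^i\subseteq\mathbb R^{n^i}$ and a continuously differentiable payoff function $u^i$ on $\mathcal X=\prod_i\mathcal X^i$. We write $V^i=\nabla_{x^i}u^i$ and $V=(V^i)_i$.

Fix weights $\lambda^i>0$. On the $i$-th factor, $\langle\cdot,\cdot\rangle$ denotes $\lambda^i$ times the Euclidean product. On the product space it denotes the sum of these, and $|\cdot|$ is the associated norm. The projection $\Pi$ onto $\mathcal X^i$ does not depend on the weights.

The game is *diagonally strictly concave* (DSC) [23] if $\langle V(x')-V(x),x'-x\rangle<0$ whenever $x\ne x'$. It is a *$(\mu,L)$-game*, where $0<\mu\le L$, if
$$\langle V(x')-V(x),x'-x\rangle\le-\mu|x'-x|^2,\qquad |V(x')-V(x)|\le L|x'-x|.$$
Every $(\mu,L)$-game, and every DSC game with compact action sets, has a unique Nash equilibrium $x_*$. It satisfies $\langle V^i(x_*),x^i-x^i_*\rangle\le0$ for all $i$ and all $x^i\in\mathcal X^i$. Throughout,
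$$\phi=\arcsin(\mu/L)\in(0,\pi/2].$$

**Example 2.1** (The rotation game). Take two players with scalar actions and unit weights. With $\nu=\sqrt{L^2-\mu^2}$, let
$$u^1=5L-\tfrac\mu2(x^1)^2+\nu x^1x^2,\qquad u^2=5L-\tfrac\mu2(x^2)^2-\nu x^1x^2.$$
In the coordinate $z=x^1+\mathrm ix^2$ we have $V(z)=-\Lambda z$, where $\Lambda=\mu+\mathrm i\nu=Le^{\mathrm i(\pi/2-\phi)}$. This is a $(\mu,L)$-game with equilibrium $0$.

### 2.2. Delays

The feedback generated by player $i$ at round $s$, called *sample* $s$, arrives with its time stamp at round $s+d^i_s$. The delays are nonnegative integers fixed in advance. Random delays that are independent of the players' exploration are covered by conditioning. We write $\mathcal R^i_t=\{s:s+d^i_s=t\}$.

## 3. Learning with a pool

### 3.1. The pool

At round $t$, player $i$ adds $\mathcal R^i_t$ to their pool and removes its smallest element $q^i_t$. If there is nothing to remove, the round is *idle* for that player. Otherwise it is *active*. The *backlog* $B^i_t$ is the number of samples $s\le t$ not yet used by the end of round $t$. It equals the number of idle rounds up to $t$.

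A *$D$-schedule* is an injective map $\rho$ from the positive integers to themselves with $s\le\rho(s)\le s+D$. It prescribes that sample $s$ is used at round $\rho(s)$, so that $q_{\rho(s)}=s$ and
$$B_t=\#\{s:s\le t<\rho(s)\}\le D.$$
By Lemma A.1, a pool facing delays of at most $D$ follows a $D$-schedule.

### 3.2. Gradient feedback

*Pooled gradient play* leaves $X^i_t$ unchanged at idle rounds, and otherwise sets
$$X^i_{t+1}=\Pi\big(X^i_t+\gamma V^i(X_{q^i_t})\big).\tag{PG}$$
We compare it with *batched gradient play*,
$$X^i_{t+1}=\Pi\Big(X^i_t+\gamma\sum\nolimits_{s\in\mathcal R^i_t}V^i(X_s)\Big).\tag{BG}$$

### 3.3. Payoff-based feedback

When discussing GOLD, we assume as in [1] that $V$ is Lipschitz and that each $\mathcal X^i$ is compact and contains a Euclidean ball of radius $r$ around a point $p^i$. Let $\gamma_t=\gamma/t^c$ and $\delta_t=\delta/t^b$, where $\gamma>0$, $0<\delta\le r$, $b>0$ and $0<c\le1$.

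Each player independently draws $Z^i_t$ uniformly from the Euclidean unit sphere and plays
$$\hat X^i_t=X^i_t+\delta_t\big(Z^i_t-(X^i_t-p^i)/r\big).$$
The resulting sample is $\hat V^i_t=(n^i/\delta_t)\,u^i(\hat X_t)Z^i_t$. The state is unchanged at idle rounds, and otherwise
$$X^i_{t+1}=\Pi\big(X^i_t+\gamma_t\hat V^i_{q^i_t}\big).\tag{GOLD}$$

## 4. Analysis and guarantees

### 4.1. Statement and discussion of main results

We begin with gradient feedback and bounded delays. Define
$$\gamma_*=\frac2L\sin\frac{\arcsin(\mu/L)}{2D+1}.$$

**Theorem 1.** *Let $0<\mu\le L$ and $D\ge0$.*

*(a) If $0<\gamma<\gamma_*$, then in every $(\mu,L)$-game, and for all delays $d^i_t\le D$, (PG) satisfies*
$$|X_t-x_*|\le Ce^{-\kappa\gamma L(t-1)}|X_1-x_*|.$$
*The constants $C,\kappa>0$ depend only on $N$ and on a positive lower bound for $\phi-(2D+1)\arcsin(\gamma L/2)$.*

*(b) If $\gamma\ge\gamma_*$, then in the rotation game on $\mathbb R^2$ with all delays equal to $D$, (PG) does not converge to $x_*$ from any $X_1\ne x_*$.*

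For $D=0$, this is the familiar bound $\gamma<2\mu/L^2$. Part (a) is deterministic, so it also holds for delays chosen by an adversary who watches the play. Under constant delays, (PG) and (BG) coincide. The next result shows that their worst cases differ.

**Theorem 2.** *For all $0<\mu\le L$ and $D\ge2$, there are a step $\gamma<\gamma_*$, an initial point and delays $d^i_t\le D$ for which (BG) is unbounded in the rotation game on $\mathbb R^2$.*

We now turn to payoff-based feedback, and set
$$\tau=\limsup_{t\to\infty}\ \gamma_t\max_id^i_t.$$

**Theorem 3.** *Suppose that $c>2b$. Under (GOLD), $\hat X_t\to x_*$ with probability $1$ in each of the following cases:*

*(a) the game is DSC and $\gamma_tB^i_t\to0$ for every $i$;*

*(b) the game is a $(\mu,L)$-game, $c<1$ and $L\tau<\arcsin(\mu/L)$.*

**Theorem 4.** *Run (GOLD) in the rotation game on $[-1,1]^2$, with $p^i=0$, $r=1$ and any initial point. Then $\hat X_t\to x_*$ has probability $0$ in each of the following cases:*

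*(a) $c\le2b$ and there are no delays;*

*(b) $c<1$ and both players face a suitable common delay sequence, for which $L\tau$ can be any prescribed number larger than $\arcsin(\mu/L)$.*

These two theorems determine the admissible exponents.

**Corollary 1.** *Let $0<\alpha\le1$. Then (GOLD) converges almost surely in all DSC games, under all delays $d^i_t=o(t^\alpha)$, if and only if $c>2b$ and $c\ge\alpha$.*

*Proof.* By Lemma A.1, $B^i_t\le\max_{s\le t}d^i_s=o(t^\alpha)$, so Theorem 3(a) gives sufficiency. Theorem 4 gives necessity, because the delays in its part (b) are $O(t^c)$, and hence $o(t^\alpha)$ when $c<\alpha$. ∎

Conditions (1) force $c>3/4$ even without delays, whereas Corollary 1 admits every $c\ge\alpha$ with a suitable $b$. Moreover, the exponents used for the regret bound in [1] are $b=\min\{1/4,(1-\alpha)/3\}$ and $c=1-b$. They violate (1) but satisfy Corollary 1, so that tuning also converges to equilibrium.

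**Corollary 2.** *Let $c=1$ and $b<1/2$. If each player's delays are i.i.d. and independent of the exploration, then (GOLD) converges almost surely in every DSC game, whatever the delay distributions.*

*Proof.* For every $k$, at most $k+\#\{s\le t:d^i_s>k\}$ samples are in transit at round $t$. The strong law of large numbers and Lemma A.1 give $B^i_t=o(t)$ almost surely. Now apply Theorem 3(a). ∎

Delays with infinite mean satisfy $d_t>t$ infinitely often, so they lie outside the assumptions of [1, 2].

### 4.2. Analysis and sketch of proof

For square-summable sequences $y=(y_t)_{t\ge1}$ of joint vectors, write
$$\langle y,y'\rangle=\sum_t\langle y_t,y'_t\rangle,\qquad \|y\|^2=\langle y,y\rangle,\qquad(\Delta y)_t=y_{t+1}-y_t.$$
Given one $D$-schedule per player, define $(Qy)^i_t=y^i_{q^i_t}$ at active rounds and $(Qy)^i_t=0$ at idle ones. Each sample is used exactly once, so $Q$ is an isometry.

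**Lemma 1.** *Let $D\ge1$, $t_0\ge1$ and $0<\omega\le\pi/D$. Suppose that every player follows a $D$-schedule with at most $J$ idle rounds in $[t_0,\infty)$. If $\|y\|=1$, $\|\Delta y\|\le2\sin(\omega/2)$ and $y_t=0$ for $t\le t_0$, then*
$$\langle y,Qy\rangle\ge\cos(D\omega)-J\omega.$$

**Stability analysis.** Write $\gamma L=2\sin(\omega/2)$, $y_t=X_t-x_*$ and $g_t=\gamma(V(x_*)-V(X_t))$. On a long trajectory that does not decay, boundary terms are negligible, and three angles can be estimated.

1. Strong monotonicity and the isometry property give $\angle(Qg,Qy)=\angle(g,y)\le\pi/2-\phi$.
2. The trajectory moves slowly, so Lemma 1 gives $\angle(Qy,y)\le D\omega$.
3. The steps $-Qg$ make no net progress toward $x_*$, which gives $\angle(Qg,y)\ge\pi/2-\omega/2$.

The triangle inequality for angles yields $(D+\frac12)\omega\ge\phi$, that is, $\gamma\ge\gamma_*$. Appendix B makes this argument rigorous, with constants that are uniform in $D$.

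**Payoff-based analysis.** With private delays, the dequeued noise need not be a martingale difference sequence, since another player may already have reacted to the same perturbation. We therefore sum the noise in order of generation. On each window of bounded total step-size, GOLD then stays close to a noiseless trajectory. The uniformity in $D$ lets us apply the stability analysis on windows with longer and longer delays (Appendix C). The negative results are proved in Appendix D.

## 5. Concluding remarks

Rationing feedback has a precise benefit: it makes the worst case over all bounded delays equal to the constant-delay case, which batching fails to do. For GOLD with $c<1$, the resulting delay margin is $\arcsin(\mu/L)/L$, whatever the sampling exponent $b<c/2$.

We have not determined the exact threshold for batching, the behavior of GOLD when $L\tau=\phi$, or the margin for linearly growing delays when $c=1$. Our payoff-based results also require the delays to be independent of the exploration.

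## Appendix A. Properties of the pool

**Lemma A.1.** *Fix a player, and let $\sigma_t=\#\{s\le t:s+d_s>t\}$ be the number of samples in transit. Then $B_t=\max_{s\le t}\sigma_s\le\max_{s\le t}d_s$. If all delays are at most $D$, each sample $s$ is used by round $s+D$.*

*Proof.* For $s\le t$ we have $B_t\ge B_s\ge\sigma_s$. The backlog starts at $0$ and changes only at idle rounds $s$. At such rounds the pool is empty, so $B_s=\sigma_s$. This proves the identity. The inequality holds because samples in transit at round $t$ were generated after $t-\max_{s\le t}d_s$.

For the last claim, suppose inductively that all samples before $s$ are used by round $s+D-1$. At round $s+D$, sample $s$ has arrived, and if it is still in the pool it is the oldest one. ∎

**Proof of Lemma 1.** For $0<\theta<\pi$, define
$$K_\theta(v,w)=\frac{\cos\theta\,(|v|^2+|w|^2)-2\langle v,w\rangle}{\sin\theta}=\tfrac12\cot\tfrac\theta2\,|v-w|^2-\tfrac12\tan\tfrac\theta2\,|v+w|^2.$$
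The second expression shows that $K_\theta$ is nonincreasing in $\theta$ and that $K_\theta(v,v)\le0$. If $\theta,\theta'>0$ and $\theta+\theta'<\pi$, comparing coefficients gives
$$K_\theta(v,w)+K_{\theta'}(w,z)-K_{\theta+\theta'}(v,z)=\frac{|\sin(\theta+\theta')\,w-\sin\theta'\,v-\sin\theta\,z|^2}{\sin\theta\,\sin\theta'\,\sin(\theta+\theta')}\ge0.$$
Consequently, whenever $D\theta<\pi$ and $s\le s'\le s+D$,
$$K_{D\theta}(y_s,y_{s'})\le\sum_{t=s}^{s'-1}K_\theta(y_t,y_{t+1}).\tag{A.1}$$

*One player.* Define $\theta$ by $\cos\theta=\sum_t\langle y_t,y_{t+1}\rangle$, so that $\|\Delta y\|=2\sin(\theta/2)$. We have $0<\theta<\pi$, since a nonzero square-summable sequence cannot equal plus or minus its shift. We claim that
$$\langle y,Qy\rangle\ge\cos(\min\{D\theta,\pi\})-J\sin\theta.\tag{A.2}$$
If $D\theta\ge\pi$, this is the Cauchy–Schwarz inequality. Otherwise, sum (A.1) over $s$ with $s'=\rho(s)$. The term of index $t$ occurs exactly $B_t$ times. Also, $\sum_tK_\theta(y_t,y_{t+1})=0$ by the choice of $\theta$. Since $0\le B_t-B_{t_0}\le J$ for $t\ge t_0$,
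$$\sum_sK_{D\theta}(y_s,y_{\rho(s)})\le\sum_{t\ge t_0}(B_t-B_{t_0})K_\theta(y_t,y_{t+1})\le\tfrac J2\cot\tfrac\theta2\,\|\Delta y\|^2=J\sin\theta.$$
The left-hand side equals
$$\frac{(2-I)\cos(D\theta)-2\langle y,Qy\rangle}{\sin(D\theta)},\qquad\text{where } I=\sum_{t\text{ idle}}|y_t|^2.$$
For every $t$, Cauchy–Schwarz gives
$$2|y_t|^2\le\sum_k\big||y_{k+1}|^2-|y_k|^2\big|\le\sum_k|y_{k+1}-y_k|\,|y_{k+1}+y_k|\le2\sin\theta.$$
Hence $I\le J\sin\theta$, and (A.2) follows.

*Several players.* Let $w_i=\|y^i\|^2$, and apply (A.2) to each nonzero $y^i/\|y^i\|$, with angle $\theta_i$. We have
$$\sum_iw_i\cos\theta_i=1-\tfrac12\|\Delta y\|^2\ge\cos\omega,\qquad\sum_iw_i\sin\theta_i\le\sum_i2w_i\sin\tfrac{\theta_i}2\le\|\Delta y\|\le\omega.$$
The function $\Phi(\cos\theta)=\cos(\min\{D\theta,\pi\})$ is nondecreasing and convex on $[-1,1]$. Indeed, for $D=1$ it is the identity. For $D\ge2$, it is constant up to $\cos(\pi/D)$ and then equals the Chebyshev polynomial $T_D$. All zeros of $T_D'$ are real and the largest is $\cos(\pi/D)$, so $T_D'$ is nonnegative and increasing beyond that point. Jensen's inequality now gives $\sum_iw_i\Phi(\cos\theta_i)\ge\cos(D\omega)$. ∎

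## Appendix B. Stability of pooled gradient play

Translate so that $x_*=0$. Write $a=\gamma L=2\sin(\omega/2)$ with $0<\omega<\pi$, and assume that
$$(D+\tfrac12)\,\omega\le\phi-\eta\quad\text{for some }\eta>0.\tag{B.1}$$
In this appendix, $C$ and $\kappa$ denote positive constants that depend only on $N$ and $\eta$. With $m=\lceil1/a\rceil$, we have
$$a\le2,\qquad a\le\omega\le\pi a/2,\qquad aD\le\pi/2,\qquad1\le am\le3.$$

Fix one $D$-schedule per player. A *trajectory from $t_0$* is a sequence in $\mathcal X$ whose terms $x_1,\dots,x_{t_0}$ are arbitrary and which obeys (PG) at all rounds $t\ge t_0$. Set
$$R_t=\max_{\max\{1,t-D\}\le s\le t}|x_s|,\qquad g_t=\gamma(V(0)-V(x_t)),\qquad\psi^i_t=-\gamma\langle V^i(0),x^i_t\rangle\ge0.$$
Let $h^i_t=g^i_{q^i_t}$ at active rounds and $h^i_t=0$ at idle rounds. By the definition of a $(\mu,L)$-game,
$$|g_t|\le a|x_t|,\qquad\langle g_t,x_t\rangle\ge a\sin\phi\,|x_t|^2.\tag{B.2}$$
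At an active round $t\ge t_0$, the projection satisfies
$$\langle x^i_t+\gamma V^i(0)-h^i_t-x^i_{t+1},\,z-x^i_{t+1}\rangle\le0\quad\text{for all }z\in\mathcal X^i.$$
Taking $z=0$ and $z=x^i_t$, and using $2\langle v,w\rangle\le|v|^2+|w|^2$, we obtain
$$|x^i_{t+1}|^2+2\psi^i_{t+1}\le|x^i_t-h^i_t|^2,\tag{B.3}$$
$$|x^i_{t+1}-x^i_t|^2\le|h^i_t|^2+2(\psi^i_t-\psi^i_{t+1}).\tag{B.4}$$
At idle rounds, (B.4) still holds, and (B.3) holds without the term $\psi^i_{t+1}$. In particular,
$$|x_{t+1}|\le|x_t-h_t|,\qquad R_{t+1}\le(1+a\sqrt N)R_t.\tag{B.5}$$

**Lemma B.1.** *There is $\varepsilon=\varepsilon(N,\eta)>0$ with the following property. If each player has at most $\varepsilon/a$ idle rounds in $[t_0,t_1]$, then every trajectory from $t_0$ satisfies*
$$a\sum_{t=t_0}^{t_1}|x_t|^2\le CR_{t_0}^2.$$

*Proof.* Write $R=R_{t_0}$.

*Step 1: a square-summable continuation.* We modify the process after round $t_1$. Player $i$ uses their $B^i=B^i_{t_1}$ remaining samples in increasing order at rounds $t_1+1,\dots,t_1+B^i$, and uses each sample $s>t_1$ at round $s+B^i$. The $k$-th remaining sample is at least $t_1-D+k$, so this is again a $D$-schedule. It has no idle rounds after $t_1$.

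For $t>t_1$, we drop the constraints and redefine
$$g_t=ax_t,\qquad x_{t+1}=x_t-h_t,\qquad\psi^i_{t+1}=0.$$
Inequalities (B.2)–(B.5) remain valid, and eventually $x^i_{t+1}=x^i_t-ax^i_{t-B^i}$. By the theorem of Levin and May [11], all solutions of this recurrence decay geometrically if $0<a<2\sin\frac{\pi}{4B^i+2}$. This condition follows from (B.1), so the continued sequence is square-summable.

*Step 2: smoothing the start.* Let $\mathcal I=[t_0,t_0+2m+D]$, which contains at most $C/a$ rounds. By (B.5), on $\mathcal I$ we have $|x_t|\le CR$ and $|g_t|,|h_t|\le CaR$.

At least $m$ of the rounds $t_0+m\le t<t_0+2m+D$ are active for player $i$. Summing (B.3) over this range shows that the values $\psi^i_{t+1}$ at these active rounds add up to at most $CR^2$. Hence some $t^i\in(t_0+m,t_0+2m+D]$ has $\psi^i_{t^i}\le CaR^2$. Define
$$y^i_t=\begin{cases}x^i_t,&t\ge t^i,\\ \max\{0,1-(t^i-t)/m\}\,x^i_{t^i},&t<t^i.\end{cases}$$
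Then $y_t=0$ for $t\le t_0$, and $y_t=x_t$ after $\mathcal I$. With $Y=\|y\|$, it suffices to prove $aY^2\le CR^2$. We may assume $Y>0$, and we must bound $e=R^2/(aY^2)$ from below. We may also assume $e\le1$.

*Step 3: four estimates.* Let $\bar g_t=g_t$ for $t\ge t_0$ and $\bar g_t=0$ otherwise. Then $(Q\bar g)_t=h_t$ for $t\ge t_0+D$, and $|(Q\bar g)_t|\le CaR$ on $\mathcal I$. From (B.2) and the bounds on $\mathcal I$,
$$\|Q\bar g\|^2=\|\bar g\|^2\le a^2Y^2(1+Ce),\qquad\langle\bar g,y\rangle\ge aY^2(\sin\phi-Ce).\tag{B.6}$$
Summing (B.4) over $t\ge t^i$ and adding the linear ramps gives
$$\|\Delta y\|^2\le\sum_i\Big(\frac{|x^i_{t^i}|^2}{m}+2\psi^i_{t^i}\Big)+\sum_{t\ge t_0}|h_t|^2\le a^2Y^2(1+Ce).\tag{B.7}$$
Finally, (B.5) gives $2\langle h_t,x_t\rangle\le|h_t|^2+|x_t|^2-|x_{t+1}|^2$. Summing this over the rounds after $\mathcal I$, and bounding the terms in $\mathcal I$ directly, we get
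$$\langle Q\bar g,y\rangle\le\tfrac12\|\bar g\|^2+CR^2\le aY^2\big(\sin\tfrac\omega2+Ce\big).\tag{B.8}$$

*Step 4: the three angles.* Let $\hat y=y/Y$. By (B.6), the vector $Q\bar g/(aY\sqrt{1+Ce})$ has norm at most $1$. Add to it a vector orthogonal to $\hat y$, $Q\hat y$ and $Q\bar g$, so as to obtain a unit vector $v$. Since $Q$ is an isometry, (B.6) and (B.8) give
$$\langle v,Q\hat y\rangle\ge\sin\phi-Ce,\qquad\langle v,\hat y\rangle\le\sin\tfrac\omega2+Ce.$$
As $\arccos$ is $\frac12$-Hölder, it follows that
$$\angle(v,Q\hat y)\le\tfrac\pi2-\phi+C\sqrt e,\qquad\angle(v,\hat y)\ge\tfrac\pi2-\tfrac\omega2-C\sqrt e.$$

If $D\ge1$, then $\omega\le\pi/3$ and $D\omega\le\pi/2$. For $e$ below a constant, (B.7) then allows us to apply Lemma 1 with $\omega(1+Ce)$ in place of $\omega$ and with $J\le\varepsilon/a$. This gives
$$\angle(Q\hat y,\hat y)\le D\omega+C\sqrt{e+\varepsilon}.$$
The same bound is trivial if $D=0$, when $Q$ is the identity.

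The triangle inequality on the unit sphere now yields
$$\eta\le\phi-(D+\tfrac12)\omega\le C\sqrt{e+\varepsilon}.$$
If $\varepsilon$ is small enough in terms of $N$ and $\eta$, this bounds $e$ from below. ∎

**Proposition B.2.** *Under (B.1), every trajectory from $t_0$ satisfies $R_t\le Ce^{-\kappa a(t-t_0)}R_{t_0}$ for all $t\ge t_0$.*

*Proof.* First consider an interval $[t_0,t_1]$ as in Lemma B.1. For $k\ge t_0+m+D$ and $k-m\le s<k$, (B.5) gives $|x_k|\le|x_s|+\sum_{j=k-m}^{k-1}|h_j|$. Square this and average over $s$. Since no sample is used twice,
$$|x_k|^2\le\Big(\frac2m+2ma^2\Big)\sum_{j=k-m-D}^{k}|x_j|^2\le8a\sum_{j=k-m-D}^{k}|x_j|^2.$$
Thus $R_k^2\le8a\sum_{j=k-m-2D}^k|x_j|^2$ for $k\ge t_0+m+2D$.

Let $S_t=a\sum_{k=t}^{t_1}R_k^2$. Bound its first $m+2D$ terms by (B.5). Bound the others by the last inequality and Lemma B.1, applied from $t$. This gives $S_t\le CR_t^2$ for every $t\in[t_0,t_1]$, and so
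$$S_{t+1}=S_t-aR_t^2\le(1-a/C)S_t.$$
By (B.5), $R_t^2\le CS_{t-m}$ for $t_0+m\le t\le t_1$, and $R_t\le CR_{t_0}$ for earlier $t$. The claim follows on $[t_0,t_1]$.

In general, at most $ND$ rounds are idle for some player. Remove every $(\lfloor\varepsilon/a\rfloor+1)$-th of them. This removes at most $NDa/\varepsilon\le N\pi/(2\varepsilon)$ rounds, and the remaining rounds form intervals of the kind just treated. Each interval costs a constant factor, and so does each removed round, by (B.5). The number of these factors is bounded in terms of $N$ and $\eta$. ∎

Theorem 1(a) is the case $t_0=1$.

## Appendix C. Convergence to Nash equilibrium

Let $\mathcal F_t=\sigma(Z_1,\dots,Z_{t-1})$, so that $X_t$ is $\mathcal F_t$-measurable. By the standard smoothing identity [24, 25], $\mathbb E[\hat V^i_t\mid\mathcal F_t]$ is an average of $V^i$ over points of $\mathcal X$ within $O(\delta_t)$ of $X_t$. Hence
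$$\hat V_t=V(X_t)+\beta_t+U_t,\qquad|\beta_t|\le C\delta_t,\qquad\mathbb E[U_t\mid\mathcal F_t]=0,\qquad|U_t|\le C/\delta_t.$$

Given an integer $T\ge2$ and a round $t_0$, let $t_1$ be the first $t$ with $\sum_{k=t_0}^{t-1}\gamma_k\ge T$. Constants may now depend on the game, the parameters and $T$, and $o(1)$ refers to $t_0\to\infty$. We have $t_1\le Ct_0$, and $t_1/t_0\to1$ if $c<1$.

**Lemma C.1.** *Let $M^i_t=\sum_k\gamma_kU^i_{q^i_k}$, summed over the active rounds $t_0\le k<t$. If $c>2b$, then $\max_{t_0\le t\le t_1}|M^i_t|\to0$ almost surely as $t_0\to\infty$.*

*Proof.* Fix $t_0$ and $t$, and order the sum by sample index. The indices $q^i_k$ are distinct and deterministic, so this is a sum of martingale differences. The squares of their bounds add up to at most $C\gamma_{t_0}/\delta_{t_1}^2\le Ct_0^{2b-c}$. Azuma's inequality in each coordinate and a union bound give
$$\mathbb P\Big(\max_{t_0\le t\le t_1}|M^i_t|>\varepsilon\Big)\le Ct_0\exp(-\varepsilon^2t_0^{c-2b}/C).$$
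This is summable in $t_0$, so the Borel–Cantelli lemma applies. ∎

**Lemma C.2.** *Let $\Pi$ be the projection onto a compact convex set containing a ball of radius $r$ around $p$. Starting from the same point of this set at $t_0$, let*
$$X_{t+1}=\Pi(X_t+f_t+M_{t+1}-M_t),\qquad x_{t+1}=\Pi(x_t+\bar f_t).$$
*Suppose that $M_{t_0}=0$, $|M_t|\le\varepsilon\le r/2$ and $\sum_t(|f_t|+|\bar f_t|)\le A$. Then, with $C$ depending only on $A$, $r$ and the set,*
$$\max_{t_0\le s\le t}|X_s-x_s|\le C\sqrt\varepsilon+2\sum_{k=t_0}^{t-1}|f_k-\bar f_k|.$$

*Proof.* Put $Y_t=X_t-M_t$. Then $Y_{t+1}=Y_t+f_t-n_t$ and $x_{t+1}=x_t+\bar f_t-\bar n_t$, where $n_t$ and $\bar n_t$ are outward normal vectors at $X_{t+1}$ and $x_{t+1}$. We have $|\bar n_t|\le|\bar f_t|$ and $\langle n_t,X_{t+1}-p\rangle\ge r|n_t|$. Therefore
$$\tfrac12|Y_{t+1}-p|^2-\tfrac12|Y_t-p|^2\le\langle f_t-n_t,Y_{t+1}-p\rangle\le C|f_t|-\tfrac r2|n_t|,$$
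which gives $\sum_t|n_t|\le C$.

Let $w_t=Y_t-x_t$. Since $\langle n_t-\bar n_t,X_{t+1}-x_{t+1}\rangle\ge0$,
$$\tfrac12|w_{t+1}|^2-\tfrac12|w_t|^2\le|f_t-\bar f_t|\,|w_{t+1}|+\varepsilon(|n_t|+|\bar n_t|).$$
So $W=\max_{t_0\le s\le t}|w_s|$ satisfies $W^2\le2W\sum_{k=t_0}^{t-1}|f_k-\bar f_k|+C\varepsilon$, and the claim follows. ∎

**Proof of Theorem 3.** For player $i$, (GOLD) has the form of the first recursion in Lemma C.2, with
$$f^i_k=\gamma_k\big(V^i(X_{q^i_k})+\beta^i_{q^i_k}\big)$$
at active rounds and $f^i_k=0$ at idle ones.

Fix $\varepsilon>0$. In each case we choose $T$, and a noiseless sequence with $x_{t_0}=X_{t_0}$ and increments $|\bar f^i_k|\le C\gamma_k$. Writing $E_t=\max_{t_0\le s\le t}|X_s-x_s|$, we verify two properties for large $t_0$ and all $t\in[t_0,t_1]$:

(i) $|x_t-x_*|\le\varepsilon$ whenever $\sum_{k=t_0}^{t-1}\gamma_k\ge T-1$;

(ii) $\sum_{k=t_0}^{t-1}|f^i_k-\bar f^i_k|\le o(1)+C\sum_{k=t_0}^{t-1}\gamma_kE_k$ for each $i$.

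These suffice. By (ii), Lemmas C.1 and C.2 and Grönwall's inequality, $E_{t_1}\to0$ almost surely. Every large $t$ satisfies $T-1\le\sum_{k=t_0}^{t-1}\gamma_k<T$ for some $t_0$, and this $t_0$ tends to infinity with $t$. So (i) gives $\limsup|X_t-x_*|\le\varepsilon$. Since $\varepsilon$ is arbitrary and $\hat X_t-X_t\to0$, the theorem follows.

*Case (a).* Take undelayed gradient play, $\bar f^i_k=\gamma_kV^i(x_k)$. Then
$$|x_{k+1}-x_*|^2\le|x_k-x_*|^2+2\gamma_k\langle V(x_k),x_k-x_*\rangle+C\gamma_k^2.$$
By DSC and compactness, the inner product is nonpositive, and it is at most some $-\kappa<0$ when $|x_k-x_*|\ge\varepsilon/2$. Also, $\sum_{k=t_0}^{t_1}\gamma_k^2=o(1)$. Choose $T$ with $2\kappa(T-1)>\operatorname{diam}(\mathcal X)^2+1$. Then the sequence enters the ball of radius $\varepsilon/2$ before its total step-size reaches $T-1$. Its squared distance to $x_*$ later increases by only $o(1)$, which proves (i).

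For (ii), let $B=B^i_{t_1}$, so that $\gamma_{t_0}B=o(1)$. At most $2B$ rounds of the window are idle or use a sample generated before $t_0$. They contribute at most $C\gamma_{t_0}B$. At every other round,
$$|f^i_k-\bar f^i_k|\le C\gamma_k\big(E_k+\delta_{t_0}+\gamma_{t_0}(k-q^i_k)\big).$$
Each step of the window lies in at most $B$ of the intervals $[q^i_k,k]$, so these lags add up to at most $B(t_1-t_0)$. Since $\gamma_{t_0}(t_1-t_0)\le C$, their total contribution is again at most $C\gamma_{t_0}B$.

*Case (b).* Let $D=\max_{i,\,s\le t_1}d^i_s$. Truncating later delays at $D$ changes nothing up to round $t_1$, so we may assume that the players follow $D$-schedules. Because $t_1/t_0\to1$, we have $\limsup\gamma_{t_0}D\le\tau$. In particular, $t_0-D\to\infty$.

Set $x_s=X_s$ for $s\le t_0$, and continue by (PG) with the same schedules and the constant step $\gamma_{t_0}$. For large $t_0$, condition (B.1) holds with $\eta=(\phi-L\tau)/2$. Proposition B.2 gives
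$$|x_t-x_*|\le C_0e^{-\kappa L\gamma_{t_0}(t-t_0)}\operatorname{diam}(\mathcal X),$$
with $C_0$ and $\kappa$ independent of $t_0$ and $T$. So (i) holds for $T$ large enough. At active rounds,
$$|f^i_k-\bar f^i_k|\le C\gamma_k(E_k+\delta_{t_0-D})+C(\gamma_{t_0}-\gamma_k),$$
and at idle rounds both increments vanish. Since $\gamma_{t_0}/\gamma_{t_1}\to1$, this gives (ii). ∎

## Appendix D. Sharpness

Throughout this appendix, the game is the rotation game and $z_t=X^1_t+\mathrm iX^2_t$.

**Proof of Theorem 1(b).** We have $z_1=\dots=z_{D+1}$, and afterwards
$$z_{t+1}=z_t-\gamma\Lambda z_{t-D}.\tag{D.1}$$
We claim that the characteristic equation $\zeta^D(1-\zeta)=\gamma\Lambda$ has a root with $|\zeta|\ge1$. For $D=0$, this follows from $|1-\gamma\Lambda|^2=1-2\gamma\mu+\gamma^2L^2$. For $D\ge1$, consider
$$\zeta=\frac{\cos(\phi-D\theta)}{\cos((D+1)\theta-\phi)}\,e^{-\mathrm i\theta},\qquad\frac{2\phi}{2D+1}\le\theta<\frac{\pi/2+\phi}{D+1}.$$
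Then $|\zeta|\ge1$ and
$$1-\zeta=\frac{\sin\theta}{\cos((D+1)\theta-\phi)}\,e^{\mathrm i(\pi/2-\phi+D\theta)}.$$
So $\zeta^D(1-\zeta)$ has the same argument as $\Lambda$. Its modulus equals $\gamma_*L$ at the left endpoint and tends to infinity at the right one, which proves the claim.

For such a root, define
$$\ell_t=z_t+(\zeta-1)\sum_{j=1}^D\zeta^{j-1}z_{t-j}.\tag{D.2}$$
By (D.1), $\ell_{t+1}=\zeta\ell_t$. Since $\ell_{D+1}=\zeta^Dz_1\ne0$, the sequence $z_t$ cannot tend to $0$. ∎

**Proof of Theorem 2.** *The case $\mu=L$.* The quantity $n\sin\frac\pi{2n}$ is increasing in $n\ge1$ and equals $3/2$ at $n=3$. Hence, for $D\ge2$, we can choose $a=\gamma L$ with $3/(2D+1)<a<\gamma_*L$.

Let $k=\lfloor1/a\rfloor\le D+1$ and $P=D+1+k$. Deliver each sample $s\le P$ at round $\min\{s+D,P\}$. Starting from $z_1=1$, we get $z_s=1$ for $s\le D+1$ and $z_{D+1+j}=1-aj$ for $j\le k$. Therefore
$$z_{P+1}=1-a\sum_{s=1}^Pz_s=\tfrac12-a\big(D+\tfrac12\big)+\tfrac12(1-ak)\big(1-a(k+1)\big)<-1.$$
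No sample remains in transit, so repeating this pattern makes the sequence unbounded.

*The case $\mu<L$.* First take $\gamma=\gamma_*$, and let $\omega=2\phi/(2D+1)\le\pi/5$ and $\zeta=e^{-\mathrm i\omega}$. The previous proof shows that $\zeta$ is a characteristic root of (D.1). It is simple, because
$$\Theta:=1+D(1-\zeta^{-1})\ne0.$$
By Proposition B.2 and continuity in $\gamma$, all roots lie in the closed unit disc. A root on the unit circle is at distance $\gamma_*L$ from $1$, so it is $\zeta$ or $\bar\zeta$. The latter is excluded because $\Lambda$ is not real. Thus all other roots lie in the open disc.

Each state $v=(z_{t-D},\dots,z_t)$ therefore splits into a multiple of the $\zeta$-eigenvector, measured by the functional $\ell(v)$ of (D.2), and a component $w(v)$ that decays under (D.1).

Start from a nonzero solution $z_t=A\zeta^t$, for which $\ell_t=\Theta z_t$. Deliver player 1's sample $t-D$ one round early, and write
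$$g=\gamma\Lambda z_{t-D}=(1-\zeta)A\zeta^t=|g|e^{\mathrm i\chi}.$$
Under (BG), this adds $-\operatorname{Re}g$ to the update producing $z_t$, and $+\operatorname{Re}g$ to the next update. Relative to the unperturbed solution, $\ell_{t+1}$ is multiplied by
$$1+\frac{(1-\zeta)^2\operatorname{Re}g}{\zeta\,\Theta\,g}=1-\frac{|1-\zeta|^2}{\Theta}\,e^{-\mathrm i\chi}\cos\chi.$$
The real part of this factor exceeds $1$ when $\cos\chi\,\cos(\chi+\arg\Theta)<0$. Modulo $\pi$, this holds on an open interval of length $|\arg\Theta|$. Since $\cos\omega>3/4\ge(D+1)/(2D)$,
$$\tan|\arg\Theta|=\frac{D\sin\omega}{1+D-D\cos\omega}>\tan\omega.$$
The phase $\chi$ moves by $\omega$ per round, so one of any $\lceil\pi/\omega\rceil+1$ consecutive choices of $t$ strictly increases $|\ell|$. By compactness of the set of phases of $A$, the best choice gains a factor of at least $1+3\eta$, for a fixed $\eta>0$.

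Follow the early delivery by constant delays, up to a total of $n$ rounds. We obtain finitely many real-linear maps on states. For each $v$, one of them gives an image $v'$ with
$$|\ell(v')|\ge(1+3\eta)|\ell(v)|-C|w(v)|,\qquad|w(v')|\le\epsilon_n|v|,$$
where $C$ does not depend on $n$ and $\epsilon_n\to0$. Let $\varepsilon=\eta/C$ and take $n$ large. Then every $v$ in the cone $|w|\le\varepsilon|\ell|$ has an image in the narrower cone $|w|\le\frac\varepsilon2|\ell|$, with $|\ell|$ multiplied by at least $1+2\eta$.

Now keep $\ell$ and $w$ fixed and decrease $\gamma$ slightly. By continuity, each $v$ in the first cone still has an image in that cone, with gain at least $1+\eta$. A nonzero constant initial history has $\ell\ne0$. It therefore reaches the interior of the cone after finitely many rounds of constant delay, and this also persists for nearby $\gamma$. Concatenating the delay patterns gives an unbounded trajectory. ∎

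**Proof of Theorem 4.** Here $Z^i_t=\pm1$ and $\hat X_t=(1-\delta_t)X_t+\delta_tZ_t$. The payoffs are quadratic, so
$$\hat V_t=-(1-\delta_t)\Lambda z_t+U_t,\qquad\mathbb E[U_t\mid\mathcal F_t]=0.$$
On $[-1,1]^2$ we have $|u^i-5L|\le3L/2$ and $|V^i|\le2L$. Hence $L\le\delta_t|U_t|\le13L$.

*A criterion for non-convergence.* Consider a window $[t_0,t_1]$ on which $q^i_t=t-D$ for both players. Let $\tilde z$ agree with $z$ up to $t_0$ and then follow the unprojected recursion, driven by the actual noise:
$$\tilde z_{t+1}=\tilde z_t-a_t\Lambda\tilde z_{t-D}+\gamma_tU_{t-D},\qquad a_t=\gamma_t(1-\delta_{t-D}).$$
Let $G(\cdot,k)$ be the solution of the noiseless recursion that vanishes before time $k$ and equals $1$ at time $k$. Then
$$\tilde z_{t_1}=z^0+\sum_{s=t_0}^{t_1-D-1}w_sU_s,\qquad w_s=\gamma_{s+D}\,G(t_1,s+D+1),$$
where $z^0$ is $\mathcal F_{t_0}$-measurable and the $w_s$ are deterministic.

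Put $\Sigma^2=\sum_s|w_s|^2/\delta_s^2$. Orthogonality of martingale differences and Burkholder's inequality give
$$\mathbb E\big[|\tilde z_{t_1}|^2\mid\mathcal F_{t_0}\big]\ge|z^0|^2+L^2\Sigma^2,\qquad\mathbb E\big[|\tilde z_{t_1}|^4\mid\mathcal F_{t_0}\big]\le C\big(|z^0|^2+L^2\Sigma^2\big)^2.$$
By the Paley–Zygmund inequality, the conditional probability that $|\tilde z_{t_1}|\ge L\Sigma/2$ is at least a positive absolute constant.

Suppose that there are infinitely many disjoint deterministic windows with $\Sigma\ge\Sigma_0>0$. By the conditional Borel–Cantelli lemma, almost surely $|\tilde z_{t_1}|\ge L\Sigma_0/2$ on infinitely many of them. But if $z_t\to0$, the projection is eventually inactive, so $\tilde z=z$ on all late windows. Hence $z_t\to0$ has probability $0$, and so does $\hat X_t\to0$. It remains to find such windows.

*Case (a).* Take $D=0$ and $t_1=t_0+\lfloor\varepsilon t_0^c\rfloor$, where $\varepsilon=\min\{1,1/(2\gamma L)\}$. On the window, $|G|\ge\prod_t(1-L\gamma_t)\ge1/2$. Thus $\Sigma^2\ge t_0^{2b-c}/C$ for large $t_0$, which is bounded below.

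*Case (b).* Fix $\tau>\phi/L$. For $4^k\le t<4^{k+1}$, give both players the delay $D=\lfloor\tau/\gamma_{4^k}\rfloor$. Then $\limsup\gamma_td_t=\tau$. The delays are nondecreasing, so each sample is used on arrival. In particular, $q^i_t=t-D$ from round $t_0=4^k+D$ to round $4^{k+1}$.

Starting at $t_0$, consider $n+1$ blocks of $D+1$ rounds each, where $n=k^2$. Since $c<1$, their total length is $o(4^k)$, so $(D+1)a_t\to\tau$ uniformly on them as $k\to\infty$.

Encode a state $(z_{t-D},\dots,z_t)$ as $(f,z_t)\in L^\infty[0,1]\times\mathbb C$, where $f$ takes these values on $D+1$ equal cells. One block of the noiseless recursion acts by
$$(f,z)\mapsto\Big(u\mapsto z-\Lambda\int_0^{u^+}\!\bar af,\ \ z-\Lambda\int_0^1\bar af\Big).$$
Here $u^+$ is the right endpoint of the cell containing $u$, and $\bar a$ is the step function with values $(D+1)a_t,\dots,(D+1)a_{t+D}$. Uniformly over the blocks, these operators converge in norm to the compact operator $\mathcal U$ obtained by setting $\bar a=\tau$ and $u^+=u$. This is the time-one map of $\dot z(s)=-\Lambda\tau z(s-1)$.

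For $\phi<\theta<\phi+\pi/2$, let $\xi=\theta\tan(\theta-\phi)-\mathrm i\theta$. Then $\operatorname{Re}\xi>0$ and
$$-\xi e^\xi=\frac{\theta\,e^{\theta\tan(\theta-\phi)}}{\cos(\theta-\phi)}\,e^{\mathrm i(\pi/2-\phi)}.$$
The modulus runs from $\phi$ to $\infty$, so some $\theta$ gives $-\xi e^\xi=\Lambda\tau$. Define
$$\ell(f,z)=z+\xi\int_0^1e^{\xi(1-u)}f(u)\,du.$$
Differentiating along solutions of the delay equation gives $\dot\ell=\xi\ell$, so $\ell\circ\mathcal U=e^\xi\ell$. Also, $\ell(0,1)=1$.

Since $\mathcal U$ is compact, we can choose $\vartheta\in(1,|e^\xi|)$ such that no point of its spectrum has modulus $\vartheta$. The spectral decomposition gives invariant subspaces $E_+\oplus E_-$. In suitable equivalent norms, $\mathcal U$ multiplies norms by at least $\vartheta_+>\vartheta$ on $E_+$, and by at most $\vartheta_-<\vartheta$ on $E_-$.

The vector $(0,1)$ is not in $E_-$, because $|\ell(\mathcal U^j(0,1))|=|e^\xi|^j$. So it lies in a cone $\|v_-\|\le K\|v_+\|$ for some $K>0$. Every operator close enough to $\mathcal U$ preserves this cone, and multiplies $\|v_+\|$ by at least $\vartheta$ on it.

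Apply this to the last $n$ blocks, starting from the state $(0,1)$ at time $t_0+D+1$. For large $k$, some deterministic time $t_1$ in the final state satisfies $|G(t_1,t_0+D+1)|\ge\vartheta^{k^2}/C$. On the window $[t_0,t_1]$, we then have
$$\Sigma\ge|w_{t_0}|/\delta_{t_0}\ge\vartheta^{k^2}4^{-k}/C\to\infty,$$
so the criterion applies. ∎
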